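# On the asymptotic normality of robust local scale estimators over gross-error neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local M-estimators of the scale function based on consecutive differences are known to be asymptotically normal when the regression function is Lipschitz and the error distribution is fixed and satisfies an integrability condition. For fixed designs and smooth bounded scores, we obtain a finite sample expansion and a Berry–Esseen bound, and we replace the Lipschitz assumption by a condition on truncated squared increments. The integrability condition cannot simply be dropped: no estimator converges to the usual target at a prescribed rate for all smooth scale functions and all contaminations. A small modification of the differences removes this obstruction and changes the target only by a factor common to all design points. Under standard conditions on the design and weights, with a Lipschitz scale function and a regression function of Hölder order above 1/4, the modified estimator is asymptotically normal uniformly over any gross-error neighborhood of size $\epsilon<1/2$ of a law with a positive continuous density.

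*Keywords:* Berry–Esseen bound; Heteroscedasticity; Local M-estimators; Nonparametric regression; Uniform asymptotics

## 1. Introduction

Suppose that the responses follow the heteroscedastic model

$$Y_i=g(x_i)+\sigma(x_i)U_i,\qquad 1\le i\le n, \tag{1}$$

with a fixed design $0\le x_1\le\dots\le x_n\le1$, unknown functions $g$ and $\sigma>0$, and i.i.d. errors with distribution $G$. In robust inference, $G$ is only known to belong to a gross-error neighborhood

$$\mathcal P_\epsilon(F_0)=\{(1-\epsilon)F_0+\epsilon H:\ H\text{ any distribution}\}.$$

A normal approximation for an estimator of $\sigma(x)$ should therefore hold for every $H$, preferably uniformly. It should also ask little of the nuisance function $g$.

Estimators based on squared differences were studied by Rice (1984), Müller and Stadtmüller (1987) and Brown and Levine (2007), among others. When $g$ and $\sigma^2$ have Hölder orders $\alpha$ and $\beta$, Wang et al. (2008) showed that the minimax mean squared error is of order $\max\{n^{-4\alpha},n^{-2\beta/(2\beta+1)}\}$. Their upper bound needs fourth moments, and their lower bound holds for normal errors.

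Among robust proposals, Härdle and Tsybakov (1988) estimate $g$ and $\sigma$ simultaneously. For a constant scale, Ghement et al. (2008) study M-scales of differences. Cunen and Hjort (2026) study quantiles of absolute differences and note that $o(\sqrt n)$ jumps in the mean leave the limit law unchanged. González Cázares and Jaramillo (2026) give finite sample bounds for a constant scale and a known error law. Asymptotic normality that is uniform over contamination neighborhoods was obtained by Salibian-Barrera and Zamar (2004) for location, and by Omelka and Salibian-Barrera (2010) for linear regression.

The closest work is that of Boente et al. (2010); see Boente et al. (2012) for bandwidth selection. Their Theorem 4.2 states that the local M-scale of the differences $Y_{i+1}-Y_i$, with a smooth bounded score $\chi$, is asymptotically normal about $\sigma(x)S_0(G)$, where $S_0(G)$ is the M-scale of $U_2-U_1$. There $G$ is fixed, $g$ is Lipschitz, the spacings are $O(1/n)$, and

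$$\nu(\alpha_1,\alpha_2)=E|\chi'(\alpha_1U_1+\alpha_2U_2)U_2|<\infty,\qquad \alpha_1\alpha_2\ne0. \tag{2}$$

Their proof uses the local boundedness of $\nu$, and we understand (2) in that sense.

Working with the same scores, we improve this theorem in four ways.

1. We prove a finite sample expansion and a Berry–Esseen bound. They give the normal limit under weaker conditions on $g$, $G$, the design and the bandwidth (Theorems 3.1 and 4.1). For a normal central model, non-negative weights and increments of $\sigma$ of order $1/n$, the conditions on a bounded $g$ and on the tail exponent of $G$ are sharp (Theorem 4.3).
2. We show that some condition on $G$ is unavoidable. No estimator of $\sigma(x)S_0(G)$ has a rate of convergence valid for all $G\in\mathcal P_\epsilon(F_0)$ and all smooth $\sigma$, and the worst-case error stays at least of order $\epsilon^2$ (Theorem 4.4).
3. We introduce a modified estimator that is asymptotically normal uniformly over $\mathcal P_\epsilon(F_0)$, for any $\epsilon<1/2$ and with no condition on $H$ (Theorem 4.2). We assume that $F_0$ has a positive continuous density, that $\sigma$ has increments $O(1/n)$, and that $g$ is bounded with small squared increments. The target is $\sigma(x)$ times a factor that depends on $n$ and $G$, but not on $x$, $g$ or $\sigma$.
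4. For equispaced designs, sufficiently smooth scores and tuning that depends on $(\alpha,\beta)$, the modified estimator approaches its target at the rate of Wang et al. (2008). This holds in truncated quadratic loss, for all $\alpha,\beta>0$, and uniformly over the neighborhood (Theorem 4.5).

Section 2 defines the estimators. Section 3 contains the finite sample bounds and Section 4 the asymptotic results. Section 5 discusses their limitations. Proofs are given in the Appendix.

## 2. The estimators and their robust functionals

Fix $x\in(0,1)$ and non-random weights $w_i=w_{n,i}(x)$, $1\le i\le n-1$, not all zero. The score satisfies the following condition, which holds for the Beaton–Tukey family.

**A1.** $\chi$ is even, twice continuously differentiable and non-decreasing on $[0,\infty)$. It vanishes only at $0$ and tends to $1$ at infinity. The functions $\chi_1(u)=u\chi'(u)$ and $\chi_2(u)=u^2\chi''(u)$ are bounded.

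Let $b\in(0,1)$, and let $a>0$ satisfy $E_{F_0}\chi((U_2-U_1)/a)=b$. Given $\lambda\in[0,1]$ and preliminary location estimates $\widehat m_i$, define

$$D_i=\left\{(Y_{i+1}-Y_i)^2+\lambda^2(Y_i+Y_{i+1}-2\widehat m_i)^2\right\}^{1/2}$$

and

$$\widehat\sigma_\lambda(x)=\sup\Big\{s>0:\ \sum_i w_i\,\chi\Big(\frac{D_i}{as}\Big)>b\Big\}, \tag{3}$$

with $\sup\emptyset=0$. The $\widehat m_i$ may depend on the whole sample.

*Some examples.*

(i) For $\lambda=0$ and non-negative weights, (3) is the estimator of Boente et al. (2010). With signed weights the estimating equation may have several roots. They take the smallest, whereas (3) takes the last crossing. Our proof covers every root above $e^{-1}$ times the target, so it also covers their choice whenever that is consistent.

(ii) For $\lambda=1$ we have $D_i^2=2(Y_i-\widehat m_i)^2+2(Y_{i+1}-\widehat m_i)^2$, and (3) is based on residuals.

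(iii) Our main proposal takes $\lambda=n^{-2/3}$ and every $\widehat m_i$ equal to the median of $Y_1,\dots,Y_n$. It requires no estimate of $g$.

*Some robustness considerations.* If two consecutive errors both equal a large number $m$, then $Y_{i+1}-Y_i$ contains the term $m\{\sigma(x_{i+1})-\sigma(x_i)\}$. When $\lambda=0$, such a pair counts as an inlier where $\sigma$ is flat and as an outlier where it is not. The second term in $D_i$ makes the pair an outlier everywhere.

Let $\mu$ be the smallest median of $G$, and put

$$W_i=U_{i+1}-U_i,\qquad V_i=U_i+U_{i+1}-2\mu,\qquad Z_i=(W_i,\lambda V_i)\in\mathbb R^2 .$$

The target of (3) is $\sigma(x)S_\lambda(G)$, where $S_\lambda(G)$ solves

$$E\,\chi\Big(\frac{|Z_1|}{aS_\lambda(G)}\Big)=b. \tag{4}$$

In the notation of Boente et al. (2010), $\sigma(x)S_0(G)=S(G_x)$. We measure the effect of pairs of large, nearly equal errors by

$$\Gamma_\lambda(\delta)=E\min\Big\{1,\frac{\delta^2V_1^2}{1+W_1^2+\lambda^2V_1^2}\Big\}.$$

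The purpose of $\lambda>0$ is the bound

$$\Gamma_\lambda(\delta)\le\delta^2/\lambda^2\qquad\text{for every }G. \tag{5}$$

For statements about neighborhoods we assume:

**A2.** $F_0$ has a positive continuous density, and $0\le\epsilon<\min\{\sqrt{1-b},\,1-\sqrt{1-b}\}$.

The choice $b=3/4$, which gives the maximal breakdown point in Ghement et al. (2008), allows every $\epsilon<1/2$.

**Proposition 2.1.** *Under **A1** and **A2**, equation (4) has a unique solution for all $G\in\mathcal P_\epsilon(F_0)$ and $\lambda\in[0,1]$. There is a constant $C$, independent of $G$ and $\lambda$, such that*

$$0\le\log\{S_\lambda(G)/S_0(G)\}\le C\,\Gamma_0(\lambda).$$

*As $\lambda\to0$, we have $\Gamma_0(\lambda)\to0$ for each $G$, $\Gamma_0(\lambda)=O(\lambda^2)$ if $G$ has finite variance, and $\sup_{G\in\mathcal P_\epsilon(F_0)}\Gamma_0(\lambda)\le\epsilon^2+o(1)$.*

Thus, at a normal central model, the target in example (iii) is $\sigma(x)\{1+O(n^{-4/3})\}$.

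## 3. Finite sample properties

We study the relative error

$$T_n=\log\frac{\widehat\sigma_\lambda(x)}{\sigma(x)S_\lambda(G)}.$$

From now on write $s=aS_\lambda(G)$, $c_n=\sum w_i^2$ and $w^*=\max|w_i|$. Define

$$\xi_i=\chi(|Z_i|/s)-b,\qquad \Lambda(t)=E\chi(e^t|Z_1|/s)-b,\qquad \kappa=\Lambda'(0)=E\chi_1(|Z_1|/s).$$

With $t_i=\log[\{\sigma(x_i)+\sigma(x_{i+1})\}/\{2\sigma(x)\}]$, the smoothing bias and the variance are

$$B_n=\frac1\kappa\sum_i w_i\Lambda(t_i),\qquad v_n=\frac1{\kappa^2}\Big\{c_nE\xi_1^2+2E(\xi_1\xi_2)\sum_i w_iw_{i+1}\Big\}.$$

The next two assumptions involve a constant $K\ge1$.

**A3.** $\sum|w_i|\le K$ and $1/K\le\sigma\le K$.

**A4.** Equation (4) has a solution in $[1/K,K]$, and $|\mu|\le K$, $\kappa\ge1/K$, $v_n\ge c_n/K$.

**Remark 3.1.** Under **A1** and **A2**, assumption **A4** holds with a single $K$ for all $G\in\mathcal P_\epsilon(F_0)$, all $\lambda\in[0,1]$ and all weights (Lemma A.1).

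For a function $f$, let $\Delta_if=f(x_{i+1})-f(x_i)$. The remainder is controlled by

$$q_i=\min\{1,(\Delta_ig)^2\}+(\Delta_i\sigma)^2+\Gamma_\lambda(\Delta_i\sigma),\qquad Q_n=\sum_i|w_i|q_i,$$

$$\tau_n^2=\sum_i\Big(|w_i|+\frac{w_i^2}{c_n}\Big)t_i^2,\qquad \rho_n=w^*+\Big|\sum_i w_i-1\Big|+Q_n+\tau_n\big(c_n^{1/2}+|B_n|\big).$$

Finally, let $m_i$ be the average of $g+\mu\sigma$ at $x_i$ and $x_{i+1}$, and put

$$\pi_i=\min\{1,\lambda|\widehat m_i-m_i|\},\qquad \Pi_n=\sum_i|w_i|\pi_i .$$

Note that $\Pi_n=0$ when $\lambda=0$.

**Theorem 3.1.** *Under **A1**, **A3** and **A4**, there is a constant $C$, depending only on $\chi,a,b$ and $K$, with the following properties.*

(a) *If $\tau_n\le1/C$, then for every $u\ge1$,*

$$P\Big(\min\Big\{1,\Big|T_n-B_n-\frac1\kappa\sum_i w_i\xi_i\Big|\Big\}>C(u\rho_n+\Pi_n)\Big)\le Ce^{-u}.$$

(b) *If $\bar\pi\ge0$ is a number such that $\ell=c_n^{-1/2}(\rho_n+\bar\pi)\le1/2$, then*

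$$\sup_z\big|P(T_n-B_n\le zv_n^{1/2})-\Phi(z)\big|\le C\ell\log(1/\ell)+P(\Pi_n>\bar\pi).$$

**Remark 3.2.** For squared differences it is classical that the increments of $g$ enter the bias quadratically; see Wang et al. (2008). Here the same holds without moments or symmetry of $G$, because $(U_i,U_{i+1})$ is exchangeable.

## 4. Asymptotic behavior of the local M-estimates

In this section $G,g,\sigma$ and $\lambda$ may change with $n$, while $\chi,a,b$ and $K$ remain fixed. We use two further assumptions.

**A5.** (i) $w^*+|\sum w_i-1|=o(c_n^{1/2})$. (ii) $|\sum w_it_i|+\sum|w_i|t_i^2=O(c_n^{1/2})$.

**A6.** $|g|\le K$ and $\max_i|\Delta_i\sigma|\le K/n$.

To estimate $v_n$, let $\widehat\xi_i=\chi(D_i/(a\widehat\sigma_\lambda(x)))-b$, $\widehat\kappa=\sum w_i\chi_1(D_i/(a\widehat\sigma_\lambda(x)))$ and

$$\widehat v_n=\widehat\kappa^{-2}\Big\{\sum_i w_i^2\widehat\xi_i^{\,2}+2\sum_i w_iw_{i+1}\widehat\xi_i\widehat\xi_{i+1}\Big\}.$$

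We set $\widehat v_n=1$ if this expression is undefined or not positive.

**Theorem 4.1.** *Assume **A1** and **A3**–**A5**. If $Q_n=o(c_n^{1/2})$ and $\Pi_n=o_p(c_n^{1/2})$, then*

$$v_n^{-1/2}(T_n-B_n)\xrightarrow{\mathcal D}N(0,1) \tag{6}$$

*and $\widehat v_n/v_n\to1$ in probability.*

**Remark 4.1.** For $\lambda=0$ this contains Theorem 4.2 of Boente et al. (2010), subject to the comment on roots in example (i).

Indeed, their assumptions give **A1**, **A3**, **A4** and **A5**(i) for large $n$. Condition (2) implies $\Gamma_0(\delta)=O(|\delta|)$ (Lemma A.3), so their H6, H7 and H9 give $Q_n=o(c_n^{1/2})$. Moreover,

$$t_i=\frac{\sigma(x_i)-\sigma(x)}{\sigma(x)}+O\big(\{\sigma(x_i)-\sigma(x)\}^2+|\Delta_i\sigma|\big),$$

so their H12 gives **A5**(ii) and $c_n^{-1/2}B_n\to\beta_1/\sigma(x)$, with their constant $\beta_1$. The delta method now yields their limit law. The covariance in it is that of adjacent differences, as in their proof.

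**Remark 4.2.** The contribution of $g$ to $Q_n$ is

$$J_n=\sum_i|w_i|\min\{1,(\Delta_ig)^2\}.$$

Since $c_n\ge(\sum w_i)^2/n$, we have $J_n=o(c_n^{1/2})$ under **A3** and **A5**(i) whenever the spacings are $O(1/n)$ and $g$ is the sum of a Hölder function of order $\alpha>1/4$ and a function of bounded variation. In particular, $g$ may jump at $x$.

Also, **A5**(ii) admits the usual bandwidth of order $n^{-1/5}$ for a twice continuously differentiable $\sigma$. Assumption H12(ii) of Boente et al. (2010) excludes this bandwidth when $\sigma'(x)\ne0$.

The next theorem places no restriction on the contamination.

**Theorem 4.2.** *Assume **A1**–**A3**, **A5**, **A6** and $J_n=o(c_n^{1/2})$. Let $\lambda=n^{-2/3}$ and let every $\widehat m_i$ be the sample median. Then*

$$\sup_{G\in\mathcal P_\epsilon(F_0)}\ \sup_z\ \big|P_G(T_n-B_n\le z\,\widehat v_n^{1/2})-\Phi(z)\big|\longrightarrow0,$$

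*and the same holds with $v_n$ in place of $\widehat v_n$.*

**Remark 4.3.** (a) The factor $S_\lambda(G)$ cancels in ratios. Suppose that the assumptions hold at two points $x$ and $x'$, with $o$ in place of $O$ in **A5**(ii), and that the two sets of weights involve disjoint sets of responses. The linear terms in Theorem 3.1(a) are then independent. Hence

$$\log\frac{\widehat\sigma_\lambda(x)}{\widehat\sigma_\lambda(x')}\pm z\{\widehat v_n(x)+\widehat v_n(x')\}^{1/2}$$

covers $\log\{\sigma(x)/\sigma(x')\}$ with probability tending to $2\Phi(z)-1$, uniformly over $\mathcal P_\epsilon(F_0)$.

(b) For $\lambda=0$ and $\epsilon>0$ this ratio is not even uniformly consistent. Take $x_i=i/n$, $g=0$, $F_0=\Phi$, and $H$ the point mass at $n^2$. Let $\sigma$ be constant near $x'$ and equal to $e^y$ for $y$ near $x$. Use non-negative, compactly supported kernel weights with bandwidth $h\to0$ and $nh\to\infty$. By Chebyshev's inequality and monotonicity, $\widehat\sigma_0(x')/\sigma(x')$ converges in probability to the root $S$ of

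$$(1-\epsilon)^2E_\Phi\chi(W_1/(aS))+2\epsilon(1-\epsilon)=b.$$

In contrast, $\widehat\sigma_0(x)/\sigma(x)$ converges to the root obtained after adding $\epsilon^2$ to the left side.

We next show that the conditions on $g$ and on the tails are sharp.

**Theorem 4.3.** *Assume **A1**–**A3**, **A5** and **A6**, with $F_0=\Phi$ and $w_i\ge0$.*

(a) *Let $G=\Phi$. Both for $\lambda=0$ and for the estimator of Theorem 4.2, (6) holds if and only if $J_n=o(c_n^{1/2})$.*

(b) *Let $\lambda=0$, $\epsilon>0$ and $0<p<1$. Let $\mathcal G_p$ consist of those $G\in\mathcal P_\epsilon(\Phi)$ with $P(|U_1|>y)\le2y^{-p}$ for $y\ge1$. If $J_n+n^{-2p}=o(c_n^{1/2})$, then (6) holds uniformly over $\mathcal G_p$. For $x_i=i/n$, $g=0$ and $\sigma(y)=e^y$, this condition is also necessary.*

The need for a condition on $G$ comes from the target $\sigma(x)S_0(G)$ itself. Let $\mathcal H$ be the set of absolutely continuous distributions, with the total variation distance, and give $C^\infty[0,1]$ its usual complete metric. To $(f,H)\in C^\infty[0,1]\times\mathcal H$ associate model (1) with $g=0$, $\sigma=e^f$ and $G=(1-\epsilon)F_0+\epsilon H$. Put $\theta(f,H)=\log\{\sigma(x)S_0(G)\}$.

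**Theorem 4.4.** *Assume **A1** and **A2** with $\epsilon>0$, and let the design points be distinct. Let $\widehat\theta_n$ be arbitrary estimators.*

(a) *For every $n$ and every non-empty open set $\mathcal O\subset C^\infty[0,1]$,*

$$\sup_{f\in\mathcal O,\ H\in\mathcal H}P_{f,H}\Big(|\widehat\theta_n-\theta|>\frac{\epsilon^2}{5\|\chi_1\|_\infty}\Big)\ge\frac12 .$$

(b) *For every positive sequence $r_n\to0$, there is a dense $G_\delta$ set of pairs $(f,H)$, not depending on $n$, for which*

$$\limsup_{n\to\infty}P_{f,H}(|\widehat\theta_n-\theta|>r_n)\ge\frac12 .$$

**Remark 4.4.** By Proposition 2.1, the logarithm of the estimator in Theorem 4.2 estimates $\theta$ with error at most $C\epsilon^2+o_p(1)$, uniformly in $G$. The constant for a given $\epsilon$ also serves for all smaller values. So, in the setting of that theorem, the order $\epsilon^2$ in (a) is exact.

The last result allows $g$ and $\sigma$ to be arbitrarily rough. Let $\Sigma(\beta,K)$ be the Hölder ball of order $\beta$ and radius $K$ on $[0,1]$.

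**Theorem 4.5.** *Let $\alpha,\beta>0$, $x_i=i/n$ and $h=n^{-1/(2\beta+1)}$. Assume **A1**–**A3**, $g\in\Sigma(\alpha,K)$ and $\sigma^2\in\Sigma(\beta,K)$. Let $\chi$ be $\lceil\beta\rceil$ times continuously differentiable, with $u^j\chi^{(j)}(u)$ bounded for $j\le\lceil\beta\rceil$. Suppose that*

$$|w_i|\le \frac K{nh}I_{\{|x_i-x|\le h\}},\qquad \sum_i w_i=1,\qquad \sum_i w_i(x_i-x)^j=0\quad(1\le j<\beta).$$

*Put $\gamma=\min\{\alpha,\beta/(4\beta+2)\}$ and $\lambda=n^{\gamma-\min(\beta,1)}$. Let $\widehat m_i$ be the median of $k=\lceil n^{2\gamma/(2\gamma+1)}\rceil$ consecutive responses that include $Y_i$. Then*

$$\sup_{G\in\mathcal P_\epsilon(F_0)}E_G\min\{1,T_n^2\}\le C\max\{n^{-4\alpha},n^{-2\beta/(2\beta+1)}\},$$

*where $C$ does not depend on $n$, $g$ or $\sigma$.*

Local polynomial weights meet these requirements for large $n$ (Tsybakov, 2009, Section 1.6), and $\chi(u)=1-e^{-u^2}$ is admissible for every $\beta$.

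## 5. Concluding remarks

Under heteroscedasticity, the difference of two distant outliers reflects the slope of $\sigma$ as well as their spread. For this reason the M-scale of $U_2-U_1$ cannot be recovered at any guaranteed rate over a gross-error neighborhood. Adding a vanishing multiple of the squared distance from the sample median gives a nearby target for which the normal approximation is uniform. That target depends on $n$, but only through a factor that cancels when scales at different points are compared.

Our results require a smooth score, so they do not cover the local median of absolute differences. They use the assumption in (1) that the error law is the same at all design points. The tuning in Theorem 4.5 depends on $\alpha$ and $\beta$, and we have not studied data-driven choices.

## Appendix

We write $C$ for positive constants that may change from line to line. They depend only on the fixed quantities in the statement being proved. Let $\langle z\rangle=(1+|z|^2)^{1/2}$.

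The first two derivatives of $t\mapsto\chi(e^ty)$ are $\chi_1(e^ty)$ and $(\chi_1+\chi_2)(e^ty)$, and both are bounded. Put $C_2=K\|\chi_1+\chi_2\|_\infty$ and $t_0=\min\{1,1/(2KC_2)\}$. Under **A4**, Taylor's formula and monotonicity show that $\Lambda(t)$ has the sign of $t$ and that

$$|\Lambda(t)|\ge\tfrac34\kappa\min\{|t|,t_0\}. \tag{A.1}$$

**Lemma A.1.** *Under **A1** and **A2**, the solution of (4) is unique, and **A4** holds with one $K$ for all $G\in\mathcal P_\epsilon(F_0)$, $\lambda\in[0,1]$ and all weights.*

**Proof.** Since $\epsilon<1/2$, there is $M$ with $(1-\epsilon)F_0([-M,M])>1/2$. Hence $|\mu|\le M$.

Let $\Psi(S)=E_G\chi(|Z_1|/(aS))$. Then

$$\Psi(S)\ge(1-\epsilon^2)\inf_yE_{F_0}\chi\Big(\frac{U_1-y}{aS}\Big),$$

$$\Psi(S)\le1-(1-\epsilon)^2+E_{F_0}\chi\Big(\frac{2(|U_1|+|U_2|+M)}{aS}\Big).$$

As $S\to0$, the first bound tends to $1-\epsilon^2>b$, because $F_0$ is uniformly continuous. As $S\to\infty$, the second tends to $1-(1-\epsilon)^2<b$. So solutions exist and lie in a fixed compact subset of $(0,\infty)$.

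Next, $-S\Psi'(S)\ge(1-\epsilon)^2E_{F_0}\chi_1(|Z_1|/(aS))$, where $\mu$ is treated as a parameter. The right side is continuous in $(S,\lambda,\mu)$. It is positive because $|Z_1|$ has support $[0,\infty)$ under $F_0$. This gives uniqueness and, by compactness, the lower bound on $\kappa$.

For the variance, write $\xi_i=k(U_i,U_{i+1})$, $k_1(u)=Ek(u,U_1)$ and $k_2(u,v)=k(u,v)-k_1(u)-k_1(v)$. The variables $k_2(U_i,U_{i+1})$ are uncorrelated with each other and with every $k_1(U_j)$. Hence $\kappa^2v_n=\operatorname{Var}(\sum w_i\xi_i)\ge c_nEk_2^2$. Moreover,

$$4Ek_2^2=E_G\{k(U_1,U_2)-k(U_3,U_2)-k(U_1,U_4)+k(U_3,U_4)\}^2 .$$

This is at least $(1-\epsilon)^4$ times the same expectation under $F_0$. The expression in braces is continuous, and at $(\mu,\mu,y,-y)$ it tends to $-1$ as $y\to\infty$. The expectation under $F_0$ is therefore positive. It is also continuous in $(S,\lambda,\mu)$, so compactness and $\kappa\le\|\chi_1\|_\infty$ complete the proof. □

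**Lemma A.2.** *Assume **A1** and fix $r_0>0$. For $0<r\le r_0$, $\psi\in\{\chi,\chi_1\}$ and $z,\mathbf e\in\mathbb R^2$,*

$$|\psi(r|z+\mathbf e|)-\psi(r|z|)|\le C\min\{1,|\mathbf e|/\langle z\rangle\},$$

$$|\chi(r|z+\mathbf e|)+\chi(r|z-\mathbf e|)-2\chi(r|z|)|\le C\min\{1,|\mathbf e|^2/\langle z\rangle^2\}.$$

**Proof.** By **A1** and $\chi'(0)=0$, for $u>0$ we have

$$|\psi'(u)|\le \frac C{1+u},\qquad |\chi''(u)|+\frac{|\chi'(u)|}u\le \frac C{(1+u)^2}.$$

Also $r/(1+r|z|)\le C/\langle z\rangle$. Thus $z\mapsto\psi(r|z|)$ has local Lipschitz constant at most $C/\langle z\rangle$.

The function $z\mapsto\chi(r|z|)$ is twice continuously differentiable. Its Hessian has eigenvalues $r^2\chi''(r|z|)$ and $r\chi'(r|z|)/|z|$, both bounded by $C/\langle z\rangle^2$.

If $|\mathbf e|\le\langle z\rangle/2$, then $\langle z+y\mathbf e\rangle\ge\langle z\rangle/2$ for $|y|\le1$, and Taylor's formula gives both bounds. Otherwise they follow from the boundedness of $\psi$. □

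**Lemma A.3.** *Assume **A1** and $|\mu|\le K$.*

(a) *For $y>0$, $\Gamma_0(\delta)\le\delta^2(1+2y)^2+P(|U_1-\mu|>y)^2$.*

(b) *If $0<p<1$ and $P(|U_1|>y)\le2y^{-p}$ for $y\ge1$, then $\Gamma_0(\delta)\le C|\delta|^{2p}$, with $C$ depending only on $p$ and $K$.*

(c) *If $\nu$ in (2) is locally bounded, then $\Gamma_0(\delta)=O(|\delta|)$.*

**Proof.** Let $R=|V_1|/\langle W_1\rangle$, so that

$$\Gamma_0(\delta)=E\min\{1,\delta^2R^2\}=2\delta^2\int_0^{1/|\delta|}yP(R>y)\,dy.$$

Since $V_1=2(U_1-\mu)+W_1=2(U_2-\mu)-W_1$, we have $R\le1+2\min_{j=1,2}|U_j-\mu|$. This gives (a). In case (b) it gives $P(R>y)\le Cy^{-2p}$, and the bound follows by integration.

For (c), choose $u_0>0$ with $\chi(u_0)\ge1/2$. For $0<\delta\le1/2$,

$$C\delta\ge\int_{-\delta}^\delta\nu(-1,1+y)\,dy=E\int_{W_1-\delta|U_2|}^{W_1+\delta|U_2|}|\chi'(u)|\,du\ge\tfrac12P(\delta|U_2|\ge|W_1|+u_0).$$

Since $R\le C\{1+|U_2|/(|W_1|+u_0)\}$, we get $P(R>y)\le C/y$. Integration gives (c). □

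**Proof of Proposition 2.1.** Uniqueness is in Lemma A.1. As $|Z_1|\ge|W_1|$, the number $t=\log(S_\lambda/S_0)$ lies in $[0,2\log K]$. Apply the second bound of Lemma A.2 with $z=(W_1,0)$ and $\mathbf e=(0,\lambda V_1)$, for which $|z+\mathbf e|=|z-\mathbf e|$. This gives

$$\Lambda(t)=E\chi(|Z_1|/(aS_0))-E\chi(W_1/(aS_0))\le C\Gamma_0(\lambda),$$

and (A.1) yields $t\le C\Gamma_0(\lambda)$.

The three statements about $\Gamma_0$ follow, respectively, from dominated convergence, from $\Gamma_0(\lambda)\le\lambda^2EV_1^2$, and from Lemma A.3(a) with $y=\lambda^{-1/2}$. □

We need some more notation. Let $\bar\sigma_i=\{\sigma(x_i)+\sigma(x_{i+1})\}/2$, $\delta_i=\Delta_i\sigma/(2\bar\sigma_i)$ and $d_i=\Delta_ig/\bar\sigma_i$. Put

$$\mathbf e_i=(\delta_iV_i+2\mu\delta_i+d_i,\ \lambda\delta_iW_i),\qquad \zeta_i=\min\{1,|\mathbf e_i|/\langle Z_i\rangle\}.$$

Direct substitution gives

$$\big(Y_{i+1}-Y_i,\ \lambda(Y_i+Y_{i+1}-2m_i)\big)=\bar\sigma_i(Z_i+\mathbf e_i). \tag{A.2}$$

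For $\psi\in\{\chi,\chi_1\}$ let $X_i^\psi(t)=\psi(e^{t_i-t}|Z_i+\mathbf e_i|/s)$, and set

$$L(t)=\sum_i w_i\chi\Big(\frac{e^{-t}D_i}{\sigma(x)s}\Big)-b,\qquad L^\circ(t)=\sum_i w_iX_i^\chi(t)-b .$$

Then $T_n=\sup\{t:L(t)>0\}$.

**Lemma A.4.** *Under **A1**, **A3** and **A4**, we have $E\zeta_i^2\le Cq_i$. For $t\ge-1$ and $\psi\in\{\chi,\chi_1\}$,*

$$\big|\psi\big(e^{-t}D_i/(\sigma(x)s)\big)-X_i^\psi(t)\big|\le C\pi_i, \tag{A.3}$$

$$\big|X_i^\psi(t)-\psi(e^{-t}|Z_i|/s)\big|\le C(\zeta_i+|t_i|), \tag{A.4}$$

$$\big|EX_i^\chi(t)-b-\Lambda(t_i-t)\big|\le Cq_i. \tag{A.5}$$

**Proof.** The first claim follows from

$$|\mathbf e_i|^2/\langle Z_i\rangle^2\le C\{d_i^2+\delta_i^2+\delta_i^2V_i^2/\langle Z_i\rangle^2\}.$$

By (A.2), $D_i$ differs from $\bar\sigma_i|Z_i+\mathbf e_i|$ by at most $2\lambda|\widehat m_i-m_i|$. Since $\psi$ is bounded and Lipschitz, (A.3) follows.

For $t\ge-1$, the number $r=e^{t_i-t}/s$ is bounded above. Lemma A.2 and the uniform Lipschitz property of $t\mapsto\psi(e^ty)$ give (A.4).

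For (A.5), exchange $U_i$ and $U_{i+1}$. This sends $(W_i,V_i)$ to $(-W_i,V_i)$. It leaves $|Z_i|$ unchanged and turns $|Z_i+\mathbf e_i|$ into $|Z_i-\mathbf e_i|$. Hence

$$EX_i^\chi(t)-b-\Lambda(t_i-t)=\tfrac12E\{\chi(r|Z_i+\mathbf e_i|)+\chi(r|Z_i-\mathbf e_i|)-2\chi(r|Z_i|)\}. \tag{A.6}$$

By Lemma A.2, the absolute value of the right side is at most $CE\zeta_i^2$. □

**Proof of Theorem 3.1.** (a) Put $y=(u\rho_n)^{1/2}$. After enlarging the constant in the statement, we may assume that $\tau_n$ and $y$ are below a small constant, and restrict attention to the event where $\Pi_n$ is below it as well. Since $c_n\le Kw^*$ and $|B_n|\le C\tau_n$, the definition of $\rho_n$ gives

$$(uc_n)^{1/2}+|B_n|+Q_n^{1/2}\le Cy. \tag{A.7}$$

Let $\eta_i$ be uniformly bounded functions of $(U_i,U_{i+1})$. Apply the inequalities of Hoeffding and Bernstein separately to even and odd indices. Outside an event of probability $Ce^{-u}$,

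$$\Big|\sum w_i(\eta_i-E\eta_i)\Big|\le C\min\Big\{(uc_n)^{1/2},\ \Big(u\sum w_i^2E\eta_i^2\Big)^{1/2}+uw^*\Big\}. \tag{A.8}$$

The same holds with $|w_i|$, or with the positive or negative part $w_i^\pm$, in place of $w_i$. We use (A.8) a bounded number of times and work outside the union of the exceptional events.

*Step 1: value and slope at zero.* By (A.8), Lemma A.4 and the Cauchy–Schwarz inequality,

$$\sum|w_i|(\zeta_i+|t_i|)\le C(\tau_n+y),\qquad \Big|\sum w_i\xi_i\Big|\le C(uc_n)^{1/2}. \tag{A.9}$$

Likewise $|\sum w_i\chi_1(|Z_i|/s)-\kappa|\le Cy$. Since $(L^\circ)'(0)=-\sum w_iX_i^{\chi_1}(0)$, (A.4) gives

$$|(L^\circ)'(0)+\kappa|\le C(\tau_n+y). \tag{A.10}$$

Now take $\eta_i=X_i^\chi(0)-b-\xi_i$. By (A.4) and (A.5),

$$|E\eta_i-\Lambda(t_i)|\le Cq_i,\qquad \sum w_i^2E\eta_i^2\le C(w^*Q_n+c_n\tau_n^2)\le C\rho_n^2 .$$

The second bound in (A.8) then yields

$$\Big|L^\circ(0)-\kappa B_n-\sum w_i\xi_i\Big|\le Cy^2. \tag{A.11}$$

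*Step 2: location of the roots.* Partition $[-1,\infty]$ into a bounded number of intervals, on each of which $\Lambda(-t)$ varies by at most $t_0/(4K^2)$. Each of the two sums $\sum w_i^\pm\chi(e^{-t}|Z_i|/s)$ is monotone in $t$. Applying (A.8) at the endpoints of the intervals gives

$$\sup_{t\ge-1}\Big|\sum w_i\chi(e^{-t}|Z_i|/s)-b-\Lambda(-t)\Big|\le\frac{t_0}{4K}+Cy .$$

With (A.3), (A.4) and (A.9), we obtain

$$\sup_{t\ge-1}|L(t)-\Lambda(-t)|\le\frac{t_0}{4K}+C(\tau_n+y+\Pi_n)\le\frac{\kappa t_0}2 .$$

By (A.1), $L>0$ on $[-1,-t_0]$ and $L<0$ on $[t_0,\infty)$. So $T_n$ is a root of $L$, and it lies in $(-t_0,t_0)$, as does every root in $[-1,\infty)$.

*Step 3: expansion.* Let $T$ be any such root. Since $|(L^\circ)''|\le C_2$, (A.3) and (A.10) give

$$|\kappa T-L^\circ(0)|\le C(\tau_n+y)|T|+\tfrac12C_2T^2+C\Pi_n. \tag{A.12}$$

The first two terms on the right add up to at most $\kappa|T|/2$. By (A.9) and (A.11), it follows that

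$$|T|\le C\{|B_n|+(uc_n)^{1/2}+y^2+\Pi_n\}.$$

Hence $\tau_n|T|\le C(y^2+\Pi_n)$ by the definition of $\rho_n$, and $|T|\le C(y+\Pi_n)$ by (A.7). The right side of (A.12) is therefore at most $C(y^2+\Pi_n)$. Together with (A.11), this proves (a).

(b) We use Theorem 2.6 of Chen and Shao (2004). For centered 1-dependent variables $X_i$ whose sum has variance one, it bounds the Kolmogorov distance between the law of the sum and $\Phi$ by an absolute constant times $\sum E|X_i|^3$. For $X_i=w_i\xi_i/(\kappa v_n^{1/2})$, this bound is at most $Cw^*c_n^{-1/2}\le C\ell$.

We may assume that $\ell$ is small, since otherwise the claim is trivial. Then $\tau_n\le\ell$, so (a) applies with $u=\log(1/\ell)$. Moreover, $C(u\rho_n+\bar\pi)\le CK\ell u<1$. Outside an event of probability $C\ell+P(\Pi_n>\bar\pi)$, the remainder in (a), divided by $v_n^{1/2}$, is thus at most $C\ell u$. The result follows because $\Phi$ is Lipschitz. □

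**Proof of Theorem 4.1.** Assumption **A5** gives $c_n^{1/2}\le Kw^*c_n^{-1/2}\to0$ and

$$\tau_n^2\le(1+w^*/c_n)\sum|w_i|t_i^2\to0,\qquad B_n=\sum w_it_i+O\Big(\sum|w_i|t_i^2\Big)=O(c_n^{1/2}).$$

Thus $\rho_n=o(c_n^{1/2})$. Choose $\bar\pi=o(c_n^{1/2})$ with $P(\Pi_n>\bar\pi)\to0$. Theorem 3.1(b) gives (6), and in particular $T_n\to0$ in probability.

Put $\eta_i=\pi_i+\zeta_i+|t_i|+|T_n|$. On $\{|T_n|\le1\}$, (A.3) and (A.4) give

$$|\psi(D_i/(a\widehat\sigma_\lambda(x)))-\psi(|Z_i|/s)|\le C\eta_i,\qquad \psi\in\{\chi,\chi_1\}.$$

We have $\sum|w_i|\eta_i=o_p(1)$, so $\widehat\kappa-\kappa=o_p(1)$ by (A.8). Also,

$$\sum w_i^2\eta_i^2\le C\Big\{w^*\Pi_n+w^*\sum|w_i|\zeta_i^2+c_n\tau_n^2+c_nT_n^2\Big\}=o_p(c_n).$$

By the Cauchy–Schwarz inequality, replacing $\widehat\xi_i$ by $\xi_i$ changes the expression in braces in $\widehat v_n$ by $o_p(c_n)$. After this replacement it has mean $\kappa^2v_n$ and variance at most $C(w^*)^2c_n=o(c_n^2)$. Since $v_n\ge c_n/K$, the proof is complete. □

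**Proof of Theorem 4.2.** It suffices to verify the conditions of Theorem 4.1 along an arbitrary sequence $G_n\in\mathcal P_\epsilon(F_0)$. Lemma A.1 gives **A4**. By (5) and **A6**, $Q_n\le J_n+Cn^{-2/3}$.

With $M$ as in the proof of Lemma A.1, each $Y_i$ lies in $[-K-KM,K+KM]$ with probability at least $(1-\epsilon)F_0([-M,M])>1/2$. By Hoeffding's inequality, the sample median lies in this interval with probability at least $1-e^{-n/C}$. On that event $\Pi_n\le Cn^{-2/3}$.

Finally, $n^{-2/3}=o(c_n^{1/2})$ because $c_n\ge(\sum w_i)^2/n$. □

**Proof of Theorem 4.3.** Sufficiency follows from Theorems 4.1 and 4.2, using $\Gamma_0(\delta)\le C\delta^2$ at $\Phi$ and Lemma A.3(b) on $\mathcal G_p$.

For necessity, let $N_n=J_n$ in case (a). In case (b), let $N_n=n^{-2p}$, and let $G$ give mass $\epsilon n^{-p}$ to the point $n$ and the remaining mass to $\Phi$. This distribution belongs to $\mathcal G_p$. In both cases, $Q_n\le CN_n+o(c_n^{1/2})$ and $\Pi_n=o_p(c_n^{1/2})$. We claim that, uniformly in $|t|\le1$,

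$$\sum w_i\{EX_i^\chi(t)-b-\Lambda(t_i-t)\}\ge N_n/C-o(c_n^{1/2}). \tag{A.13}$$

Here $r=e^{t_i-t}/s$ stays in a compact subset of $(0,\infty)$.

In case (a), $\chi$ is Lipschitz and the errors are integrable. The $i$th expression in braces therefore equals

$$E\chi(r(W_1+d_i))-E\chi(rW_1)+O(\lambda+n^{-1}).$$

Let $\phi$ be the $N(0,2)$ density. For $z>0$,

$$P(|W_1|\le z)-P(|W_1+d|\le z)=2\phi(z)\int_0^{|d|}e^{-y^2/4}\sinh(zy/2)\,dy\ge\tfrac14z\phi(z)\min\{1,d^2\}.$$

Integrating against $r\chi'(rz)\,dz$ proves (A.13).

In case (b), $\mathbf e_i=(\delta(U_i+U_{i+1}),0)$ with $\delta=\tanh(1/(2n))$. In (A.6), the event $U_i=U_{i+1}=n$ contributes $\epsilon^2n^{-2p}\chi(2rn\delta)\ge n^{-2p}/C$. On its complement, at least one of the two errors comes from $\Phi$, and

$$\zeta_i\le\delta\{1+2\min(|U_i|,|U_{i+1}|)\}.$$

By Lemma A.2, the complement contributes $O(n^{-2})$. Thus (A.13) holds again.

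Now take $t=B_n$. Since $\Lambda'$ is Lipschitz and $\tau_n+|B_n|\to0$,

$$\sum w_i\Lambda(t_i-B_n)=\kappa B_n-B_n\{\kappa+o(1)\}=o(c_n^{1/2}).$$

By (A.4), the variance of $\sum w_i\{X_i^\chi(B_n)-\xi_i\}$ is at most

$$C(w^*Q_n+c_n\tau_n^2+c_nB_n^2)=o\big((c_n^{1/2}+N_n)^2\big).$$

Combining these facts with (A.3) and (A.13),

$$L(B_n)\ge\sum w_i\xi_i+N_n/C-o_p(c_n^{1/2}+N_n).$$

Suppose that $N_nc_n^{-1/2}$ stays away from zero along a subsequence. The sum $\sum w_i\xi_i$ is centered and asymptotically normal, with variance of order $c_n$. Hence $\liminf P(L(B_n)>0)>1/2$ along that subsequence. Since $L(B_n)>0$ implies $T_n>B_n$, (6) fails. □

**Proof of Theorem 4.4.** We test one model against a mixture, randomizing a function at the design points. Wang et al. (2008) do this with the regression function; here we do it with the scale function. Part (b) is in the spirit of the results of Ritov and Bickel (1990) on functionals that cannot be estimated at any rate.

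Fix $n$, $(f,H)$ and $p\in(0,1]$, and let $K$ be as in Lemma A.1. Let $\eta,\eta'$ be uniform on $[-1/M,1/M]$ and $\omega,\omega'$ uniform on $[-M,M]$, all independent. Choose $M$ so large that, for all $S\in[1/K,K]$,

$$E\chi\Big(\frac{\eta-\eta'+\omega-\omega'}{aS}\Big)-E\chi\Big(\frac{\eta-\eta'}{aS}\Big)\ge\frac34 . \tag{A.14}$$

For $m>M$, and with $\mathcal L$ denoting the law of a variable, define

$$H_m^0=(1-p)H+p\,\mathcal L(m+\eta),\qquad H_m^1=(1-p)H+p\,\mathcal L(m+\eta+\omega).$$

Let $G_m^0$ and $G_m^1$ be the corresponding error laws.

Take independent copies $\boldsymbol\omega=(\omega_1,\dots,\omega_n)$ of $\omega$, and polynomials $\varphi_i$ with $\varphi_i(x_j)=I_{\{i=j\}}$. Put

$$f_{m,\boldsymbol\omega}=f+\sum_{i=1}^n\log(1+\omega_i/m)\varphi_i .$$

As $m\to\infty$, $f_{m,\boldsymbol\omega}\to f$ in $C^\infty[0,1]$, uniformly in $\boldsymbol\omega$.

*The samples are indistinguishable.* Let $P_m^1$ be the law of the sample under $(f,H_m^1)$. Let $P_m^0$ be its law under $(f_{m,\boldsymbol\omega},H_m^0)$, averaged over $\boldsymbol\omega$. In both cases the variables $e^{-f(x_i)}Y_i$ are i.i.d. Under $P_m^1$ their law is $G_m^1$. Under $P_m^0$ it is that of $(1+\omega/m)U$, with $U\sim G_m^0$.

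Dilations act continuously on $L^1$. Hence the factor $1+\omega/m$ changes the common component $(1-\epsilon)F_0+\epsilon(1-p)H$ by $o(1)$ in total variation. On the remaining component,

$$(1+\omega/m)(m+\eta)=m+\omega+(1+\omega/m)\eta .$$

Conditioning on $\omega$ shows that this law is within $o(1)$ of $\mathcal L(m+\omega+\eta)$ in total variation. Since $n$ is fixed, $\|P_m^0-P_m^1\|_{TV}\to0$.

*The targets are separated.* Let $\Psi_m^j(S)=E_{G_m^j}\chi(W_1/(aS))$. Pairs of errors with no member from the added component contribute equally for $j=0$ and $j=1$. Pairs with exactly one such member contribute $2\epsilon p(1-\epsilon p)+o(1)$ in both cases, uniformly on $[1/K,K]$. Pairs with two such members are covered by (A.14). Thus $\Psi_m^1-\Psi_m^0\ge\epsilon^2p^2/2$ on $[1/K,K]$ for large $m$.

These functions are Lipschitz in $\log S$ with constant $\|\chi_1\|_\infty$, so

$$\log S_0(G_m^1)-\log S_0(G_m^0)\ge\frac{\epsilon^2p^2}{2\|\chi_1\|_\infty}.$$

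Put $d=\epsilon^2p^2/(5\|\chi_1\|_\infty)$. For large $m$ and all $\boldsymbol\omega$, the targets $\theta(f,H_m^1)$ and $\theta(f_{m,\boldsymbol\omega},H_m^0)$ differ by more than $2d$.

Let $\mathcal A=\{|\widehat\theta_n-\theta(f,H_m^1)|\le d\}$. Then $P_m^1(\mathcal A^c)+P_m^0(\mathcal A)\ge1-o(1)$. Consequently, either at $(f,H_m^1)$ or at some $(f_{m,\boldsymbol\omega},H_m^0)$,

$$P(|\widehat\theta_n-\theta|>d)\ge\tfrac12-o(1)\qquad(m\to\infty). \tag{A.15}$$

Taking $p=1$ and $f\in\mathcal O$ proves (a).

For (b), define

$$\mathcal O_k=\bigcup_{n\ge k}\big\{(f,H):P_{f,H}(|\widehat\theta_n-\theta|>r_n)>\tfrac12-\tfrac1k\big\}.$$

For fixed $n$, the law of the sample is continuous in $(f,H)$ in total variation. The target $\theta$ is also continuous, because the left side of (4) is continuous in $H$ and strictly decreasing in the scale. By Fatou's lemma, the probability above is lower semicontinuous. Hence $\mathcal O_k$ is open.

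It is also dense. Given $(f,H)$, first take $p$ small, then $n\ge k$ with $r_n<d$, and finally $m$ large. The pair supplied by (A.15) is as close to $(f,H)$ as desired and belongs to $\mathcal O_k$. Since $C^\infty[0,1]\times\mathcal H$ is complete, Baire's theorem shows that $\bigcap_k\mathcal O_k$ is a dense $G_\delta$ set. Every pair in it satisfies (b). □

**Proof of Theorem 4.5.** The required bound is $Cn^{-4\gamma}$, and it suffices to consider large $n$. Let $\beta'=\min(\beta,1)$. Then $\tau_n\le Ch^{\beta'}\to0$, and integrating the tail bound of Theorem 3.1(a) gives

$$E\min\{1,T_n^2\}\le C(B_n^2+c_n+\rho_n^2+E\Pi_n^2). \tag{A.16}$$

The derivatives of $\Lambda$ up to order $\lceil\beta\rceil$ are bounded uniformly in $G$ and $\lambda$. So $y\mapsto\Lambda(\log\{\sigma(y)/\sigma(x)\})$ belongs to $\Sigma(\beta,C)$ and vanishes at $x$. Its value at $x_i$ differs from $\Lambda(t_i)$ by $O(n^{-\beta'})$. The conditions on the weights now give

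$$|B_n|\le C(h^\beta+n^{-\beta'})\le Cn^{-2\gamma},\qquad w^*+c_n\le \frac C{nh}\le Cn^{-4\gamma}.$$

By (5), $Q_n\le C(n^{-2\gamma}+n^{-2\beta'}\lambda^{-2})\le Cn^{-2\gamma}$. Hence $\rho_n\le Cn^{-2\gamma}$.

It remains to bound $\Pi_n$. The function $g+\mu\sigma$ is Hölder of order $\gamma$. On the window defining $\widehat m_i$, it therefore differs from $m_i$ by at most $C(k/n)^\gamma\le Ck^{-1/2}$.

By **A2** and the boundedness of $\mu$, both $P(U_1>\mu+y)$ and $P(U_1<\mu-y)$ are at most $1/2-y/C$ for $0<y\le1$. Hoeffding's inequality gives

$$P(|\widehat m_i-m_i|>Ck^{-1/2}+Ky)\le2e^{-ky^2/C},\qquad 0<y\le1 .$$

Thus $E\pi_i^2\le C\lambda^2/k+2e^{-k/C}\le C\lambda^2/k$. By Minkowski's inequality,

$$(E\Pi_n^2)^{1/2}\le Cn^{\gamma-\beta'-\gamma/(2\gamma+1)}\le Cn^{-\beta'+2\gamma^2}.$$

Finally, $\beta'\ge2\gamma+2\gamma^2$. For $\beta\ge1$ this follows from $\gamma<1/4$. For $\beta<1$ it follows from $\beta\ge2\gamma(1+2\beta)\ge2\gamma+8\gamma^2$. So $E\Pi_n^2\le Cn^{-4\gamma}$, and (A.16) completes the proof. □
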